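# Polylogarithmic approximation of multicommodity survivable network design with economies of scale and a bounded number of failures

Claude

*Autonomous unpublished manuscript*

**Summary.** In the multicommodity survivable network design problem of Stoer and Dahl, each edge of an undirected graph receives a capacity from its own price list. The traffic must be routable in every failure state, and all states share the same capacities. We assume that the prices show economies of scale and that at most $k$ nodes and edges fail together. We also assume that the list of states is closed under taking subsets, and that a further failure never increases a demand. We give a randomized algorithm with approximation ratio $(k\log nD)^{O(k)}$, where $n$ is the number of nodes and $D$ is the sum of the integer demands. Its expected running time is polynomial for fixed $k$. The computed network uses one path per demand and reroutes only interrupted demands, whereas the optimum may split and rearrange all traffic.

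*Mathematics Subject Classification (2020):* 68W25, 90B18, 90C35

## 1. Introduction

Spare capacity in a communication network is affordable because it can be shared. The same reserve serves one set of connections when a cable is cut and another set when a switch breaks down. Capacity is also cheaper in bulk. A planner who wants both savings has to decide on topology, capacities and emergency routings together.

Stoer and Dahl [21], building on work of Minoux [19], formulated this task as the problem MULTISUN. Every edge has a step cost function, and the chosen capacities must allow a multicommodity flow after any single node or edge failure. They developed a polyhedral approach, which was continued in [2, 14]. They pointed out that their model also covers simultaneous failures, and they asked for heuristics with a worst-case analysis.

With arbitrary step costs, even one demand without failures is as hard to approximate as Label Cover [7]. We therefore consider costs with economies of scale, measured by a number $\kappa$: buying more on an edge never raises the price per unit by more than a factor $\kappa$. Subadditive costs have $\kappa\le2$. The cost functions of different edges may be unrelated. Our main result, Theorem 18, is an algorithm with ratio
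$$\kappa\,(k\log nD)^{O(k)}$$
for up to $k$ simultaneous node and edge failures, under the assumptions on states and demands given in the summary. These assumptions hold in the models of [21], for which the ratio is $\kappa(\log nD)^{O(1)}$.

Earlier guarantees concern parts of this problem. Without failures one has nonuniform buy-at-bulk network design, for which polylogarithmic ratios were found in [9, 11] and a logarithmic ratio in [17]. Chekuri et al. [8] approximate shared backup capacity for linear costs and edge failures. Connectivity under listed edge failures, without capacities, is treated in [1, 10].

The closest results are on buy-at-bulk design with *dedicated* protection against one failure, where every demand permanently occupies two disjoint paths. Polylogarithmic ratios are due to Antonakopoulos et al. [4] for one cable type and to Chekuri and Jain [12] in general. They do not carry over to shared capacity. On a ring of $n$ nodes with a unit demand between each two neighbors, capacity 2 per edge survives any single failure, while dedicated protection needs capacity $n$. We know of no earlier polylogarithmic ratio for shared capacity with nonuniform economies of scale, even when only one node can fail.

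Node failures are the main difficulty. The traffic of a failed edge is a single commodity, but a failed node leaves a whole multicommodity problem behind. Our central observation is that sharing matters for only a few commodities per state. Suppose that each state may choose a few *hubs*, between which transport is free. We show that the states can then afford to buy the rest of their repair networks separately: the *sum* of the costs exceeds the optimum by at most a factor $(k\log nD)^{O(k)}$. The traffic between hubs is handled afterwards as a connectivity problem.

Section 2 contains the model and three known results that we use. Section 3 proves a counting lemma for failure states. In Sect. 4 we construct the separate networks, and in Sect. 5 we solve the connectivity problem. Section 6 combines the two parts, and Sect. 7 lists open questions.

All graphs are undirected, and all lengths and costs are nonnegative. We write $G-F$ for the graph obtained by deleting $F$, and $\operatorname{dist}_G(p,X)$ for the distance from a node $p$ to a set $X$. It is infinite if no node of $X$ can be reached. A path may consist of one node. For a vector $c$ and an edge set or path $P$, we put $c(P)=\sum_{e\in P}c_e$. The incidence vector of $P$ is $\chi^P$. Logarithms have base 2 unless indicated, and all constants hidden in $O(\cdot)$ are absolute.

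## 2. Mathematical model

### 2.1. The MULTISUN problem

The *supply graph* $G_0=(V_0,E_0)$ is simple and has $n\ge4$ nodes. A *state* is a set $F\subseteq V_0\cup E_0$ of at most $k$ failed components, where $k\ge1$. The input contains a list $S$ of states that is closed under taking subsets. The state $\emptyset$ is normal operation.

For each $F\in S$ and each pair $uv$ of distinct nodes there is an integer demand $d^F_{uv}\ge0$. It is zero if $u$ or $v$ belongs to $F$, and

$$d^{F}_{uv}\le d^{F'}_{uv}\qquad\text{whenever }F'\subseteq F.\tag{1}$$

Let $D\ge1$ be the total demand in state $\emptyset$.

Edge $e$ offers capacities $0<M_e^1<\dots<M_e^{T_e}$ at total prices $0\le C_e^1\le\dots\le C_e^{T_e}$, where $M_e^{T_e}\ge D$. A *design* selects at most one capacity for each edge. It is *feasible* if, for every $F\in S$, it allows a multicommodity flow for the demands $d^F$ in $G_0-F$. We assume that a feasible design exists and denote the least price of one by OPT.

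Model 2 of [21] is the case $k=1$ in which a demand changes only when one of its end nodes fails. Condition (1) also permits reduced service during failures.

For $0<y\le D$ let $g_e(y)=\min\{C_e^t\mid M_e^t\ge y\}$. We assume that there is a number $\kappa\ge1$ with

$$\frac{g_e(y')}{y'}\le\kappa\,\frac{g_e(y)}{y}\qquad\text{for all }e\in E_0,\ 0<y\le y'\le D.\tag{2}$$

If $g_e$ is subadditive, then $g_e(y')\le\lceil y'/y\rceil g_e(y)$, so (2) holds with $\kappa=2$. It also holds if $C_e^t/M_e^t$ is nonincreasing in $t$ and $M_e^{t+1}\le\kappa M_e^t$ for all $t$.

Throughout the paper we put
$$\Lambda=k\log(nD),\qquad J=\lceil\log(2D|S|)\rceil .$$
Since $|S|\le n^{2k}$, we have $J=O(\Lambda)$.

### 2.2. Fixed and linear costs

As is customary for buy-at-bulk problems (see [9]), we pass to a multigraph $G=(V,E)$ in which each edge has a *fixed cost* $\sigma_e$ and a *length* $\ell_e$.

For $e=uv\in E_0$, introduce a node $w_e$. Join it to $u$ by an edge of fixed cost and length zero, and to $v$ by $T_e$ parallel edges. The $t$-th of these has fixed cost $C_e^t$ and length $C_e^t/M_e^t$. The failure of $e$ is represented by the failure of $w_e$. From now on, all states are subsets of $V$, and $|V|\le n^2$.

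A capacity vector $y\in\mathbb R_+^E$ is *feasible* if it allows a multicommodity flow for $d^F$ in $G-F$ for every $F\in S$. Its cost is

$$\Phi(y)=\sum_{e:\,y_e>0}(\sigma_e+\ell_ey_e).\tag{3}$$

Note that $\Phi(y+y')\le\Phi(y)+\Phi(y')$.

**Lemma 4.** *There is a feasible vector $y^*$ with $\Phi(y^*)\le2\,\mathrm{OPT}$. Every feasible vector $y$ can be turned into a feasible design of price at most $\kappa\Phi(y)$ that supports the same routings.*

*Proof.* If an optimal design selects $M_e^t$, put this capacity on the $t$-th parallel edge and on $uw_e$. This costs $2C_e^t$.

Conversely, let $y_t$ be the capacity of the $t$-th parallel edge of $e$. It suffices to install on $e$ a capacity of at least $\bar y=\min\{D,\sum_ty_t\}$, and we may assume $\bar y>0$. If $M_e^t\ge\bar y$ for some $t$ with $y_t>0$, then $g_e(\bar y)\le C_e^t$. Otherwise (2) gives $g_e(\bar y)/\bar y\le\kappa C_e^t/M_e^t$ for all $t$ with $y_t>0$. Hence $g_e(\bar y)\le\kappa\sum_ty_tC_e^t/M_e^t$. □

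For the analysis we fix $y^*$, together with a flow in $(G-F,y^*)$ for each state $F$, and we write $\Phi^*=\Phi(y^*)$.

### 2.3. Three known results

*Remark 5.* By Awerbuch and Peleg [5], there is an integer $L=O(\log n)$ with the following property. Given a graph with edge lengths on at most $|V|$ nodes and a number $r>0$, one can find in polynomial time a family of subtrees such that

- each node $p$ has a *home tree* containing all nodes within distance $r$ of $p$;
- each path in a tree has length at most $Lr$;
- each node lies in at most $L$ trees.

We call such a family an *$r$-cover*.

*Remark 6.* Consider a connected subgraph of $G$ with edge costs $c$, edge weights $z\ge0$ and a nonempty set $U$ of terminals. By Călinescu, Karloff and Rabani [6], one can sample in polynomial time a map $\varphi$ from its nodes to $U$ that fixes every terminal and satisfies
$$\mathbb E\sum_{e=pq}z_e\operatorname{dist}(\varphi(p),\varphi(q))\le O(\log n)\sum_ez_ec_e .$$
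Distances are taken in the subgraph, with respect to $c$.

*Remark 7.* Consider a graph with fixed costs $\sigma$, lengths $\ell$, and at most $n^2$ node pairs with demands $d_i>0$. The *buy-at-bulk LP* has variables $0\le x_e\le1$ and one unit flow for each pair. The flow $x^i_e$ of pair $i$ on edge $e$ may not exceed $x_e$. The objective is $\sum_e\sigma_ex_e+\sum_id_i\sum_e\ell_ex^i_e$. By Gholami and Hajiaghayi [17, Theorem 1.1], one can find in polynomial time a path $P_i$ for each pair such that $\sigma(\bigcup_iP_i)+\sum_id_i\ell(P_i)$ is at most $\alpha=O(\log n)$ times the LP value. The earlier randomized bound of [11, Theorem 1.1] would also suffice for Theorem 18.

## 3. Hubs and private nodes

A node can be close to the failed components of very many states. We show that this changes when each state may disregard the surroundings of a few hubs.

**Definition 8.** *Let $H$ be a graph on $V$ with edge lengths. A node $p\notin F$ **sees $F$ within $r$** if, for each $u\in F$, there is a $[p,u]$-path in $H$ of length at most $r$ that meets $F$ only in $u$. Given a radius $r>0$ and hub sets $X_F\subseteq V\setminus F$, the node $p$ is **private to $F$** if it sees $F$ within $r$ and*
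$$\operatorname{dist}_{H-F}(p,X_F)>2Lr .$$
*An edge of $H$ is private to $F$ if one of its end nodes is.*

The hierarchy in the next proof is a variant of one used for distance oracles by Duan, Gu and Ren [15]; see also Duan and Pettie [16]. We use it to count states.

**Lemma 9.** *There are integers $h_0=O(k^3\log^3n)$ and $\Delta=O(k\log n)$ such that, for every $H$ and $r>0$, one can compute in polynomial time hub sets $X_F$, $F\in S$, with $|X_F|\le h_0$, for which every node is private to at most $\Delta$ states. Consequently, every edge is private to at most $2\Delta$ states.*

*Proof.* Let $\theta=2(k+1)L+1$ and $U_0=V$. Given $U_i\neq\emptyset$, put $W_{i,0}=\emptyset$ and perform rounds $(i,q)$ for $q=0,\dots,k$.

In round $(i,q)$, compute an $r$-cover of $H-W_{i,q}$. For each of its trees $T$, let $T^\circ$ be the smallest subtree containing $V(T)\cap U_i$. Obtain $W_{i,q+1}$ from $W_{i,q}$ by adding all nodes that have degree greater than $\theta$ in some $T^\circ$. After the last round, put $U_{i+1}=W_{i,k+1}$.

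A tree with $b$ leaves has at most $b/(\theta-1)$ nodes of degree greater than $\theta$. The trees $T^\circ$ of one round have at most $L|U_i|$ leaves in total. Therefore $|U_{i+1}|\le|U_i|/2$, and the total number of rounds is at most
$$\Delta:=(k+1)(1+\lfloor\log|V|\rfloor).$$

Let $F\in S$. For each $i$, the $k+1$ sets $W_{i,q+1}\setminus W_{i,q}$ are disjoint, so one of them misses $F$. Select such a round $(i,q)$. In this round the nodes of $F$ have degree at most $\theta$ in every $T^\circ$ containing them. At most $kL$ trees $T$ of the round meet $F$, and for each of them $T^\circ-F$ has at most $k\theta+1$ components. Put one node of each such component into $X_F$. Doing this for all $i$ gives $|X_F|=O(k^3\log^3n)$.

Suppose that $p$ is private to $F$. Let $K$ be the set of nodes within distance $r$ of $p$ in $H-F$. Let $i$ be the largest index with $K\cap U_i\ne\emptyset$, and consider the round $(i,q)$ selected for $F$. The set $K$ misses $U_{i+1}$, hence also $W_{i,q}$. Shortest paths in $H-F$ from $p$ to nodes of $K$ stay in $K$. So $K$ is contained in the home tree $T$ of $p$ in this round.

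If $T$ met $F$, a node of $K\cap U_i$ would lie in a component of $T^\circ-F$ containing a hub. This would give $\operatorname{dist}_{H-F}(p,X_F)\le r+Lr$, a contradiction. Thus $T$ misses $F$.

We claim that $F$ consists exactly of the nodes $u\notin V(T)$ that can be reached from $p$ by a path in $H$ of length at most $r$ whose other nodes all lie in $T$. Every $u\in F$ has this property, because $p$ sees $F$ within $r$ and $K\subseteq V(T)$. If a node $u\notin F$ had it, the path would avoid $F$, and we would get $u\in K\subseteq V(T)$. This proves the claim.

Hence $F$ is determined by $p$ and the round, and there are at most $\Delta$ possibilities. □

## 4. Access networks

We treat the two ends of a demand separately. A *request* is an ordered pair $f=(u,v)$ of distinct nodes of $V_0$, with *origin* $u$, *partner* $v$ and size $d^F_f=d^F_{uv}$. It is *active* in state $F$ if $d_f^F>0$. The sum of $d^F_f$ over all states and requests is at most $2D|S|\le2^J$.

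**Definition 10.** *Let $A_F$ be a set of requests active in $F$, and let $\sigma'$ be a vector of fixed costs. An **access network** for $A_F$ consists of a hub set $Y\subseteq V\setminus F$ and, for each $f\in A_F$, a path $P(f)$ in $G-F$ from the origin of $f$ to its partner or to a node of $Y$. Its cost is*
$$\sigma'\Big(\bigcup_{f\in A_F}P(f)\Big)+\sum_{f\in A_F}d^F_f\,\ell(P(f)).$$
*The least cost with at most $h$ hubs is denoted by $\operatorname{opt}_F(h)$.*

### 4.1. Existence of cheap access networks

The next proposition is the main structural step. In its conclusion every state pays for its own edges and its own capacity.

**Proposition 11.** *There is an integer $h_1=\Lambda^{O(1)}$ with the following property. Let $E'\subseteq E$, and let $\sigma'$ be zero on $E'$ and equal to $\sigma$ elsewhere. For each $F\in S$, let $A_F$ be a possibly empty set of active requests. Suppose that the origin of each $f\in A_F$ sees $F$ within $\lambda_F(f)\ge0$ in the graph $(V,E')$ with lengths $\ell$. Then*
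$$\sum_{F\in S}\operatorname{opt}_F(h_1)\le\Lambda^{O(1)}\Big(\Phi^*+\sum_{F\in S}\sum_{f\in A_F}d^F_f\lambda_F(f)\Big).$$

*Proof.* Let $\beta>0$ be any upper bound on the expression in parentheses. It suffices to prove the bound $\Lambda^{O(1)}\beta$. We call the numbers $\beta/2^j$, $0\le j\le J$, the *scales*. Let $H$ be the graph on $V$ formed by $E'$ and the support of $y^*$. The total $\sigma'$-cost of its edges is at most $\beta$.

We first find short paths, and then modify them to reduce their fixed costs.

*Step 1: Lengths.* For each scale $R$, apply Lemma 9 to $H$ with lengths $\ell$ and radius $2R$, and call the hub sets $X_F^R$. For $f\in A_F$, let $R_F(f)$ be the least scale $R\ge\lambda_F(f)$ for which $H-F$ contains a path of length at most $5LR$ from the origin of $f$ to its partner or to $X_F^R$. Fix such a path $Q_F(f)$.

The scale $\beta$ qualifies. Indeed, $d_f^F\ge1$ implies that $\lambda_F(f)\le\beta$ and that some path carrying this demand in $(G-F,y^*)$ has length at most $\beta$.

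We claim that

$$\sum_{F\in S}\sum_{f\in A_F}d_f^FR_F(f)\le\big(3+8\Delta(J+1)\big)\beta.\tag{12}$$

The pairs $(F,f)$ for which $R_F(f)$ is the smallest scale contribute at most $\beta$. Those with $R_F(f)<2\lambda_F(f)$ contribute at most $2\beta$.

For any other pair, $r=R_F(f)/2$ is a scale with $r\ge\lambda_F(f)$. By minimality, the origin has distance greater than $5Lr$ in $H-F$ from its partner and from $X_F^r$. Consider a node within distance $r$ of the origin in $H-F$. It sees $F$ within $2r$, by way of the origin. Its distance from $X_F^r$ in $H-F$ exceeds $4Lr$. So it is private to $F$ for the scale $r$.

It follows that every path carrying the demand of $f$ in $(G-F,y^*)$ begins, at the origin of $f$, with private edges of total length at least $r$. Each demand has two requests. So, for fixed $F$ and $r$, the sum of $d_f^F\,r$ over the requests in question is at most
$$2\sum_{e\text{ private to }F}\ell_ey_e^*.$$
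By Lemma 9, the sum over all $F$ is at most $4\Delta\beta$. Multiplying by 2 and summing over the scales proves (12).

*Step 2: Fixed costs.* Fix a scale $R$ and consider only the pairs with $R_F(f)=R$. As in bicriteria network design [18], we combine the two costs. For each scale $\rho$ put
$$w^\rho_e=\frac{\sigma'_e}{\rho}+\frac{\ell_e}{5LR}.$$
Apply Lemma 9 to $H$ with lengths $w^\rho$ and radius 3, and call the hub sets $X_F^{R,\rho}$. Say that $F$ *owns* an edge if the edge is private to $F$ for at least one $\rho$. We let each state pay for all the edges it owns. Altogether this costs at most $2\Delta(J+1)\beta$.

Fix $F$. For $f\in A_F$, let $K_\rho(f)$ be the set of nodes within $w^\rho$-distance 2 of the origin in $H-F$. Call $f$ *$\rho$-remote* if the $w^\rho$-distance in $H-F$ from its origin to $X_F^{R,\rho}$ exceeds $8L$.

Since $\sigma'$ vanishes on $E'$ and $\lambda_F(f)\le R$, the origin sees $F$ within $w^\rho$-distance 1. Hence, if $f$ is $\rho$-remote, each node of $K_\rho(f)$ sees $F$ within 3 and has distance greater than $6L$ from the hubs. All nodes of $K_\rho(f)$ are then private to $F$ for this $\rho$.

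Let $\rho=\rho(f)$ be the least scale such that $\sigma'(Q_F(f))\le\rho$ or $f$ is not $\rho$-remote. Again the scale $\beta$ qualifies. If $f$ is not $\rho$-remote, fix a path $Q'(f)$ in $H-F$ from its origin to $X_F^{R,\rho}$ of $w^\rho$-length at most $8L$. It satisfies
$$\sigma'(Q'(f))\le8L\rho,\qquad\ell(Q'(f))\le40L^2R .$$
There are three cases.

(i) *The request is $\rho$-remote.* Then $\sigma'(Q_F(f))\le\rho$, so $w^\rho(Q_F(f))\le2$. The path $Q_F(f)$ lies in $K_\rho(f)$ and consists of owned edges. We use it.

(ii) *The request is not $\rho$-remote, and $\rho$ is the smallest scale.* We use $Q'(f)$. There are at most $2^J$ pairs $(F,f)$, so these paths have total fixed cost at most $8L\beta$.

(iii) *The request is not $\rho$-remote, and $\rho/2$ is a scale.* By minimality, $f$ is $(\rho/2)$-remote and $\sigma'(Q_F(f))>\rho/2$. Take the shortest initial part of $Q_F(f)$ whose fixed cost exceeds $\rho/2$. All its nodes, except possibly the last, lie in $K_{\rho/2}(f)$. So the edges of $H$ meeting $K_{\rho/2}(f)$ have total fixed cost greater than $\rho/2$. They are private to $F$ for the scale $\rho/2$.

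Among the requests of $A_F$ in case (iii) with the same $\rho$, choose a maximal family of *leaders* whose sets $K_{\rho/2}(f)$ are pairwise disjoint. An edge meets the sets of at most two leaders of one state, and it is private to at most $2\Delta$ states. Hence all states together have at most $8\Delta\beta/\rho$ leaders for this $\rho$. Each leader uses its path $Q'(f)$. These paths have total fixed cost at most $64L\Delta\beta$.

For any other request $f$ in case (iii), the set $K_{\rho/2}(f)$ meets $K_{\rho/2}(f')$ for a leader $f'$. Within these two sets we can walk from the origin of $f$ to the origin of $f'$. The walk uses owned edges only and has $w^{\rho/2}$-length at most 4, hence $\ell$-length at most $20LR$. We continue along $Q'(f')$ and shorten the walk to a path. No further fixed cost arises.

In every case the path of $f$ has length at most $60L^2R_F(f)$. By (12), the linear costs add up to $O(L^2\Delta J)\beta$. Summed over $R$ and $\rho$, the fixed costs are $O(L\Delta J^2)\beta$. Each state uses at most $h_1:=(J+1)(J+2)h_0$ hubs. □

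### 4.2. Computing one access network

The hubs in Proposition 11 depend on the unknown vector $y^*$. However, the states are now independent of each other, and each can find its own hubs.

We also prepare the paths for a further failure, using the heavy-child rule of Sleator and Tarjan [20].

**Lemma 13.** *Given $F$, $A_F$ and $\sigma'$, one can compute in polynomial time an access network with $\Lambda^{O(1)}$ hubs and cost at most $\Lambda^{O(1)}\operatorname{opt}_F(h_1)$. Moreover, one can designate at most $2L(J+1)$ **main neighbors** of each node, such that each path $P(f)$ enters at most $\log|V|$ nodes from a neighbor that is not a main neighbor.*

*Proof.* Add a node $\omega$ to $G-F$ and join it to all other nodes by new edges of length and fixed cost zero. Modify the buy-at-bulk LP in two ways. Each request may divide its unit flow between the two destinations $\omega$ and its partner. The sum of $x_e$ over the new edges may not exceed $h_1$. The optimal value $\zeta$ is at most $\operatorname{opt}_F(h_1)$.

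For each request, select a destination that receives at least half of its flow. Keep the flow paths to this destination, scale them to total value 1, and replace each $x_e$ by $\min\{1,2x_e\}$.

Suppose $\zeta>0$, and give each new edge the fixed cost $\zeta/h_1$. We then have a solution of an ordinary buy-at-bulk LP of value at most $4\zeta$. Remark 7 gives paths of total cost at most $4\alpha\zeta$, which therefore use at most $4\alpha h_1$ new edges. Stop each path that reaches $\omega$ at the preceding node, and declare that node a hub.

If $\zeta=0$, the flows use no old edge of positive fixed cost or length. Delete all such edges, give the new edges fixed cost 1, and proceed in the same way. In both cases we obtain an access network with at most $4\alpha h_1$ hubs and cost $C\le4\alpha\operatorname{opt}_F(h_1)$.

Let $H$ be the union of its paths. Each path has length at most $C$. If $C>0$, compute an $r$-cover of $H$ for each $r=C/2^j$, $0\le j\le J$. For a request $f$, take the least such $r\ge\ell(P(f))$. Replace $P(f)$ by the path with the same end nodes in the home tree of its origin. The new length is at most $L(2\ell(P(f))+C/2^J)$, and no edge outside $H$ is used. So the new cost is at most $3LC$. If $C=0$, all lengths in $H$ vanish, and we use a single 1-cover instead.

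Root every tree. The main neighbors of a node are its parent and one child with the largest subtree, in every tree containing the node. A tree path can enter a node from another neighbor only while moving upwards. The size of the current subtree then at least doubles, which happens at most $\log|V|$ times. □

### 4.3. Access networks for all states

Proposition 11 requires that a request see the whole state to which it is assigned. We achieve this by letting each request discover the failed nodes one at a time.

**Theorem 14.** *One can compute in polynomial time a vector $y^1\in\mathbb R^E_+$ with $\Phi(y^1)\le\Lambda^{O(k)}\Phi^*$ and, for each $F\in S$,*

*(i) a set $Z_F\subseteq V\setminus F$ with $|Z_F|\le2^k\Lambda^{O(1)}$, and*

*(ii) for each active request $f$, a path $P^*_F(f)$ in $G-F$ from its origin to its partner or to $Z_F$,*

*such that, for each $F$, sending $d_f^F$ along $P_F^*(f)$ for all active $f$ simultaneously respects the capacities $y^1$.*

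*Proof.* In order of increasing $|F|$, we define a set $A_F$ and compute an access network for it by Lemma 13. Its paths are denoted by $P_F(f)$. For the states of size $q$, we let $E'$ be the union of the paths computed for all smaller states. The fixed costs $\sigma'$ are as in Proposition 11.

The *trace* of an active request $f$ in state $F$ starts with $F_0=\emptyset$. Given $F_j$, follow $P_{F_j}(f)$ from the origin.

- If the path misses $F$, the trace stops at its last node.
- Otherwise let $u$ be its first node in $F$, and let $v$ be the preceding node. If $v$ is a main neighbor of $u$ in the access network of $F_j$, the trace stops at $v$.
- If $v$ is not a main neighbor, put $F_{j+1}=F_j\cup\{u\}$ and continue.

The sets $F_j$ grow strictly, because $P_{F_j}(f)$ misses $F_j$. We define $A_F$ as the set of active requests whose trace in state $F$ produces the set $F$ itself. In particular, $A_\emptyset$ contains all requests active in $\emptyset$.

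This is well defined. If the trace in state $F$ produces $F_j$, then $f$ is active in $F_j$ by (1), and its trace in state $F_j$ makes the same first $j$ steps. Thus $f\in A_{F_j}$, and the path $P_{F_j}(f)$ exists. Moreover, $A_F$ depends only on the access networks of proper subsets of $F$.

Let $|F|=q$ and $f\in A_F$, and put
$$\lambda_F(f)=\sum_{j<q}\ell(P_{F_j}(f)).$$
Every $u\in F$ is the first node of $F$ on one of these $q$ paths. So the origin sees $F$ within $\lambda_F(f)$ in $(V,E')$.

Let $\Gamma_q$ be the sum of $d^F_f\lambda_F(f)$ over all $|F|=q$ and $f\in A_F$. Let $\Psi_q$ be $\Gamma_q$ plus the costs of the access networks computed for these states. Proposition 11, with no requests for the states of other sizes, and Lemma 13 give

$$\Psi_q\le\Lambda^{O(1)}(\Phi^*+\Gamma_q).\tag{15}$$

Clearly $\Gamma_0=0$. For $q\ge1$, charge the pair $(F,f)$ to $(F',f)$, where $F'=F_{q-1}$. By (1),
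$$d_f^F\lambda_F(f)\le d_f^{F'}\big(\lambda_{F'}(f)+\ell(P_{F'}(f))\big).$$
The path $P_{F'}(f)$ enters the single node of $F\setminus F'$ from a neighbor that is not a main neighbor. So each pair $(F',f)$ is charged at most $\log|V|$ times, and $\Gamma_q\le\Psi_{q-1}\log|V|$. With (15) we obtain $\sum_{q\le k}\Psi_q\le\Lambda^{O(k)}\Phi^*$.

Now put
$$y^1=\sum_{F\in S}\sum_{f\in A_F}d_f^F\chi^{P_F(f)}.$$
The fixed cost of an edge is paid in full at the first size $q$ at which it is used. Therefore $\Phi(y^1)\le\sum_q\Psi_q$.

Let $P^*_F(f)$ be the last path $P_{F_j}(f)$ of the trace, up to the node where the trace stops. It misses $F$. The term $d_f^{F_j}\chi^{P_{F_j}(f)}$ of $y^1$ provides enough capacity for it, and different requests use different terms.

Finally, for every $F'\subseteq F$, collect the hubs of the access network of $F'$ and the main neighbors of the nodes of $F$ in that network. Let $Z_F$ consist of the collected nodes outside $F$. Then (i) and (ii) hold. □

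## 5. Connecting the hubs

We consider a list of triples $(a,b,F)$ with $F\in S$ and $a,b\in V\setminus F$. An edge set $N$, regarded as a graph on $V$, *satisfies* the triple if $N-F$ contains an $[a,b]$-path. A vector $z\in\mathbb R_+^E$ satisfies it *fractionally* if $(G-F,z)$ allows a flow of value 1 from $a$ to $b$.

Fix edge costs $c$ and a vector $z$ that fractionally satisfies all listed triples. For edge failures, such vectors are rounded in [10]. For node failures we use Lemma 9 again, together with random node sets in the spirit of Chuzhoy and Khanna [13].

### 5.1. Pockets and trials

The rounding starts with $N=\emptyset$ and proceeds in *phases*. The edges bought during a phase are added to $N$ at its end.

At the start of a phase, apply Lemma 9 to $N$, with all lengths zero and radius 1. For $C\subseteq V$, let $\partial C$ be the set of nodes outside $C$ that have a neighbor in $C$ in the graph $N$. A *pocket* is a component $C$ of $N-F$, for some $F\in S$, such that $\partial C=F$ and $C\cap X_F=\emptyset$. We need two facts.

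(a) *Each node lies in at most $\Delta$ pockets.* The nodes of a pocket $C$ are private to $\partial C$, and $C$ is determined by $\partial C$ and any one of its nodes.

(b) *For $F\in S$, at most $2^kh_0$ components of $N-F$ are not pockets.* A component $C$ of $N-F$ is also a component of $N-\partial C$, and $\partial C\subseteq F$. If it is not a pocket, it contains a node of $X_{\partial C}$.

A phase consists of independent *trials* of the following kind.

1. Choose $m$ uniformly from $\{0,\dots,\lfloor\log|V|\rfloor\}$. Form a set $W$ by choosing each node independently with probability $\pi=1/(2(k+2)\Delta)$. Let $U$ be the set of nodes that lie in no pocket $C$ with $|C|<2^m$ and $\partial C\subseteq W$.
2. Form $W'$ by choosing each node of $U$ independently with probability $1/2$.
3. In each component of $G-W'$ that meets $U$, sample the map $\varphi$ of Remark 6, with its nodes in $U$ as terminals.
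4. For each edge $e=pq$ of these components, independently with probability $\min\{1,z_e\}$, buy a cheapest $[\varphi(p),\varphi(q)]$-path in $G-W'$.

By Remark 6, the expected cost of a trial is $O(\log n)\,c^{\mathrm T}z$.

Consider a listed triple $(a,b,F)$ that $N$ does not satisfy. Let $C_a$ and $C_b$ be the components of $N-F$ containing $a$ and $b$, named so that $|C_a|\le|C_b|$. Put $F'=\partial C_a\subseteq F$ and $m_0=\lfloor\log|C_a|\rfloor$. Call a node set *small* if it has fewer than $2^{m_0}$ nodes.

The set $C_a$ is a component of $N-F'$. The component of $N-F'$ containing $b$ is a different one, and it is not small.

**Lemma 16.** *Let $K$ be the union of $C_a$ and any small components of $N-F'$. With probability at least $\eta=\Lambda^{-O(k)}$, a trial buys a path in $G-F'$ from $K$ to a component of $N-F'$ that lies outside $K$ and is not a small pocket.*

*Proof.* Let $C$ be a small pocket that meets $F'\cup\{a,b\}$. We claim that $\partial C\not\subseteq F'$. Otherwise the connected sets $C_a$ and $C_b$ miss $\partial C$, so each of them is contained in $C$ or disjoint from it. Both are too large to be contained in $C$. Hence $C$ contains a node of $F'$. This node has a neighbor in $C_a$, which then lies in $\partial C$, a contradiction.

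For each such pocket select a node of $\partial C\setminus F'$. By (a), at most $(k+2)\Delta$ nodes are selected. With probability at least
$$\frac{1}{1+\log|V|}\cdot\pi^k\cdot\frac12$$
we have $m=m_0$, $F'\subseteq W$, and no selected node in $W$. Fix such an outcome of Step 1. Then $F'\cup\{a,b\}\subseteq U$, while $U$ misses every component of $N-F'$ that is a small pocket.

Decompose a unit flow from $a$ to $b$ in $(G-F,z)$ into paths. Since $a\in U\cap K$ and $b\in U\setminus K$, each path has a subpath from $U\cap K$ to $U\setminus K$ with no inner node in $U$. Fix one such subpath in each path.

With probability at least $2^{-k}$ we have $F'\subseteq W'$. Given this event, each subpath misses $W'$ with probability $1/4$, because only its two end nodes can be chosen. The flow on the surviving subpaths is at most 1 and has expectation $1/4$. So it is at least $1/8$ with probability at least $1/7$.

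The map $\varphi$ fixes the end nodes of a surviving subpath. Hence the subpath contains an edge $pq$ with $\varphi(p)\in K$ and $\varphi(q)\notin K$. The edges of this kind have total $z$-value at least $1/8$. Step 4 therefore picks one of them with probability at least $1-e^{-1/8}>1/9$.

The path bought for this edge misses $W'\supseteq F'$. Its end $\varphi(q)$ lies in $U\setminus(K\cup F')$, and thus in a component of the required kind. The product of the probabilities above is $\Lambda^{-O(k)}$. □

### 5.2. Rounding

**Proposition 17.** *One can find an edge set $N$ that satisfies all listed triples and has $c(N)\le\Lambda^{O(k)}c^{\mathrm T}z$. The expected time is $\Lambda^{O(k)}$ times a polynomial in the input size.*

*Proof.* We run $2(k+\lfloor\log_{3/2}|V|\rfloor)+1$ phases. Each phase has $2^kh_0+1$ blocks of $\lceil\gamma\Lambda/\eta\rceil$ trials, where $\gamma$ is a sufficiently large constant.

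Consider a triple that is unsatisfied at the start of a phase, with the notation of Sect. 5.1. Begin with $K=C_a$. Whatever happened before, the next block buys a path as in Lemma 16 with probability at least $1-e^{-\gamma\Lambda}$. If this path reaches a small component, add that component to $K$ and continue with the next block. The added components are not pockets. So by (b), if no block fails, the phase joins $C_a$, avoiding $F'$, to another component of $N-F'$ that is not small.

There are at most $|V|^2|S|=2^{O(\Lambda)}$ triples. With probability at least $3/4$, therefore, no block fails for any triple in any phase. Assume this.

After the phase, the component of $a$ in $N-F'$ has at least $|C_a|+2^{m_0}>\frac32|C_a|$ nodes. If it misses $F$, it is the new component of $a$ in $N-F$. If it meets $F$, then the new component of $a$ in $N-F$ has a neighbor in $F\setminus F'$.

Thus, in every phase, one of the components of $a$ and $b$ in $N-F$ grows by a factor $3/2$ or gains a neighbor in $F$. Neither component ever loses nodes or neighbors in $F$. For each of the two, this can happen at most $k+\lfloor\log_{3/2}|V|\rfloor$ times. Hence all triples are satisfied at the end.

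There are $\Lambda^{O(k)}$ trials in total. By Markov's inequality, the cost bound holds with probability at least $3/4$. Both properties can be checked, and we repeat the procedure until both hold. □

## 6. The approximation algorithm

It remains to show that the traffic between hubs has a cheap fractional connection. For this we send it back along the access paths and then through the optimal network. A two-stage plan of this kind, with a first network that is protected afterwards, is used for linear costs in [8].

**Theorem 18.** *Consider a MULTISUN instance as in Sect. 2.1. Thus the states have at most $k$ failed nodes and edges and are closed under taking subsets, the integer demands satisfy (1), and the costs satisfy (2). There is a randomized algorithm that finds a feasible design of price at most*
$$\kappa\,(k\log nD)^{O(k)}\cdot\mathrm{OPT}.$$
*Its expected running time is $(k\log nD)^{O(k)}$ times a polynomial in the input size. For each state it also finds a routing with one path per demand, in which a demand leaves its path of normal operation only if that path has failed.*

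*Proof.* Compute $y^1$, the sets $Z_F$ and the paths $P_F^*(f)$ of Theorem 14. Let $h=\max\{1,\max_F|Z_F|\}$.

Consider a state $F$ and a pair $uv$ with $d^F_{uv}>0$. The paths of the requests $(u,v)$ and $(v,u)$ contain a $[u,v]$-path if one of them ends at the partner, or if both end at the same node. Otherwise they end at two distinct nodes $a,b\in Z_F$, and we assign the demand to the unordered pair $ab$. Let $\tau_F(ab)$ be the total demand assigned to $ab$ in state $F$.

For $j=0,\dots,\lfloor\log D\rfloor$, list the triples $(a,b,F)$ with $2^j\le\tau_F(ab)<2^{j+1}$, and define edge costs
$$c_e^j=\sigma_e+2^j\ell_e .$$
We claim that the vector
$$z_e=\min\{1,\,(y_e^1+y_e^*)/2^j\}$$
satisfies all these triples fractionally.

Take the demands $uv$ assigned to $ab$ in state $F$, named so that the path from $u$ ends in $a$. Send each of them from $a$ backwards along this path to $u$, then to $v$ along its flow in $(G-F,y^*)$, and then along the path from $v$ to $b$. Together they form a flow of value at least $2^j$ from $a$ to $b$ in $(G-F,\,y^1+y^*)$. Reduce its value to $2^j$ and remove cycles, so that no edge carries more than $2^j$. Division by $2^j$ proves the claim.

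By (3),
$$(c^j)^{\mathrm T}z\le\Phi(y^1+y^*)\le\Lambda^{O(k)}\Phi^* .$$
A cheapest vector that satisfies the triples fractionally can be found by linear programming. Proposition 17 turns it into an edge set $N_j$ that satisfies them, with $c^j(N_j)\le\Lambda^{O(k)}\Phi^*$. Put
$$y=y^1+\sum_jh^2\,2^j\chi^{N_j}.$$
Then
$$\Phi(y)\le\Phi(y^1)+h^2\sum_jc^j(N_j)\le\Lambda^{O(k)}\Phi^* .$$

In state $F$, send the traffic assigned to each pair $ab$ along one $[a,b]$-path of the appropriate graph $N_j-F$. For each $j$ there are at most $h^2/2$ such pairs, each with traffic less than $2^{j+1}$. So the capacity added on $N_j$ suffices. Every demand now travels along one walk, which we shorten to a path. Hence $y$ is feasible, with one path per demand in each state.

Finally, replace $y$ by $2y$. In state $F$, keep every path of state $\emptyset$ that misses $F$. By (1), these paths fit into one copy of $y$. Route the remaining demands on their paths for state $F$, using the other copy. Lemma 4 converts $2y$ into a design of price at most $2\kappa\Phi(y)\le\kappa\Lambda^{O(k)}\,\mathrm{OPT}$. □

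*Remark 19.* The benchmark OPT allows split flows and complete rerouting. The same ratio therefore holds for the variants that require single paths, or that forbid moving uninterrupted traffic, or both. It also follows that these operating restrictions raise the optimal price by at most a factor $\kappa(k\log nD)^{O(k)}$.

*Remark 20.* A constant ratio cannot be expected, even for constant $\kappa$ and $k$. The case $S=\{\emptyset\}$ contains nonuniform buy-at-bulk network design, up to a constant factor. That problem has no $O(\log^{1/2-\varepsilon}n)$-approximation for any $\varepsilon>0$ unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\operatorname{polylog}n})$ [3].

## 7. Conclusions and future work

We have answered the question of Stoer and Dahl about worst-case guarantees for MULTISUN in the case of costs with economies of scale. For any fixed number of node and edge failures, the ratio is polylogarithmic in the number of nodes and the total demand. The proof shows that, up to such factors, each state needs shared spare capacity only between a few hubs.

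The exponent in the ratio is large, and we have not tested the algorithm on planning data. It would be useful to find a small exponent for $k=1$, to remove the dependence on $D$, and to decide whether the dependence on $k$ can be made polynomial. Our analysis compares with the integer optimum. It remains open whether the metric and band inequalities of [21] give a lower bound of similar quality under assumption (2).

Two features of practical instances are not covered. Free existing capacity with paid extensions violates (2), and demands that move to another node after a failure violate (1). The second case leads to the general model of non-simultaneous flows of Minoux [19].
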